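\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\dd}{\bm{d}}
\newcommand{\f}{\bm{f}}

\begin{document}

\title{Bounded $p$-Variation of the Discounted Bellman Solution for Robust Invariant Sets of Switched Discrete-Time Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the maximal robust invariant set of a discrete-time polynomial system with state-dependent switching and disturbance inputs. Xue and Zhan identified this set with the zero level set of the unique bounded solution $V$ to a Bellman type equation with discount $\alpha\in(0,1)$. Switching can make $V$ discontinuous, so the known Lipschitz and H\"older estimates do not apply. We prove that $V$ has uniformly bounded $p$-variation on all lines and ellipses whenever $p\ge1$ and $\alpha^pK<1$, and that the value iteration started from zero then converges geometrically in $p$-variation. The constant $K$ is explicit and does not depend on the coefficients of the system. For disturbance-free systems with $k$ locations and degree $r$, where $kr\ge2$, the optimal constant is exactly $kr$. With $n$ states and $m\ge1$ disturbance inputs, our constant is $r^{n+m}$ times a factor independent of $r$, and for $n,r\ge2$ systems with nine locations require $K\ge r^{n+m}$. We deduce an $L^p$ error bound for a grid method with exact tests at the nodes, and convergence in volume of its zero level set when the mesh is refined fast enough relative to the tolerance. We also obtain mean-square polynomial approximations of $V$ on balls, whose degree does not grow with $n$ when the other size parameters are fixed.
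\end{abstract}

\section{Introduction}
\label{Int}
The maximal robust invariant set of a system consists of the initial states from which no disturbance can drive it out of a given safe set. It is a basic object in safety verification and constrained control \cite{bertsekas,blanchini}. For discrete-time switched polynomial systems, Xue and Zhan \cite{XZ} showed that it is the zero level set of the unique bounded solution $V$ to a Bellman type equation with discount $\alpha\in(0,1)$, and that the value iteration converges uniformly to $V$.

Boundedness alone does not allow a function to be recovered from a grid or approximated by polynomials with an error bound. Some regularity is needed. For Lipschitz dynamics it is supplied by Lipschitz or H\"older estimates. A switched system, however, jumps across its switching surfaces, and $V$ inherits jumps on their preimages, which may be dense in an open set. The maximal robust invariant set need not even be closed, and then no continuous function has it as zero level set. The difficulty affects computation: the interpolated value iteration of \cite{XZ} can return an empty set on arbitrarily fine grids, although the true set is an interval (Example \ref{ex1}).

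In this paper we strengthen the theorem of Xue and Zhan from boundedness to bounded $p$-variation, for every switched polynomial system and every $\alpha\in(0,1)$. We first count the intervals in which a line or an ellipse meets the set of states that can be unsafe after $l$ steps. The count grows at most like $K^l$, for an explicit $K$ determined by the dimensions, the degree, and the numbers of locations and inequalities. The discount then makes the oscillations of $V$ summable. No continuity, transversality, stability or compactness is assumed.

The contributions are the following.
\begin{enumerate}
\item If $p\ge1$ and $\alpha^pK<1$, then $V$ has bounded $p$-variation, and the value iteration from zero converges in $p$-variation (Theorem \ref{main}). In particular, the user can make $V$ a function of locally bounded variation by choosing $\alpha<1/K$, without knowing any coefficient of the system.
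\item For the class of disturbance-free systems with $k$ locations and degree $r$, where $kr\ge2$, the condition $\alpha^pkr<1$ is necessary and sufficient. With $n\ge2$ states, $m\ge1$ disturbance inputs, nine locations and $2m+3$ inequalities per location, the optimal $K$ is $r^{n+m}$ up to a factor independent of $r\ge2$ (Theorem \ref{sharp}).
\item A grid method with exact tests at the nodes approximates $V$ in $L^p$, for $p$ as above, and approximates the maximal robust invariant set in volume on any cube. For rational data and fixed size parameters, $\alpha$ and $p$, it computes $V$ to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ (Theorem \ref{grid}). On any ball, $V$ also has $L^2$ polynomial approximations whose degree bound does not involve $n$ (Theorem \ref{poly}).
\end{enumerate}
The approximating sets are close to the true set in volume. They are not certified to be inner approximations.

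\subsection*{Related Work}
The closest work is \cite{XZ}, whose equation we use unchanged. A version for perturbed nonlinear systems appeared in \cite{XZ22}. Other discounted safety equations are used in reinforcement learning \cite{fisac}, and Theiler and Kantaros \cite{TK} recently classified which of them describe the safe states exactly.

The regularity results known to us for discounted value functions of this kind assume a Lipschitz constant $L$ for the dynamics. Korda \cite{korda} and Li et al.\ \cite{li} obtain Lipschitz value functions when $\alpha L<1$. For discounted sums of rewards, Harder and Peitz \cite{HP} give moduli of continuity with the H\"older exponent $\log(1/\alpha)/\log L$ when $\alpha L>1$, and they survey earlier estimates. In our results the algebraic constant $K$ takes the place of $L$, which is infinite for a discontinuous system. A precursor of our lower bounds is the nowhere differentiable discounted sum along orbits of the logistic map, due to Yamaguti and Hata \cite{YH}.

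Our tools come from several sources. Counting components through critical points and B\'ezout's theorem is classical \cite{milnor64}. Lemma \ref{components} combines the bound on the Euclidean distance degree \cite{ED} with a perturbation argument in the style of Warren \cite{warren}. Keeping intermediate values as variables, so that degrees stay small, is the device of Ben-Or \cite{benor}. Passing from component counts to variations goes back to Banach and Vitushkin; see \cite{YC}. Lemma \ref{jackson} adapts to the ball the rotation argument of Kane \cite{kane} and the passage from noise sensitivity to low degree used in \cite{KOS}. Example \ref{ex3} uses the construction of Davenport and Heintz \cite{DH}. What we add is the regularity theory of the Bellman solution under discontinuous switching, the systems that show its sharpness, and the resulting error bounds.

\textit{Organization of the paper.} Section \ref{Pre} fixes the systems and the notion of variation. Section \ref{IG} contains the theorems and their proofs. Section \ref{ex} works out three examples, and Section \ref{con} concludes.

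\section{Preliminaries}
\label{Pre}
This section recalls the setting of \cite{XZ} and defines the seminorm in which regularity is measured.

\subsection{Problem Description}
We write $\N=\{0,1,\ldots\}$, $1_Y$ for the indicator function of a set $Y$, $\triangle$ for symmetric difference, and $T^{\circ j}$ for the $j$th iterate of a map $T$.

\begin{definition}
\label{ps}
A discrete-time switched polynomial system (DSPS) consists of a partition $X_1,\ldots,X_k$ of $\R^n$, nonempty sets $D_i\subseteq\R^{m_i}$, and polynomial maps $\f_i(\x,\dd)$ with values in $\R^n$. Each $X_i$ is defined by a finite conjunction of strict or non-strict polynomial inequalities, and each $D_i$ by a finite conjunction of non-strict ones. A state $\x\in X_i$ is said to be at location $i$, and it may move to $\f_i(\x,\dd)$ for any $\dd\in D_i$.
\end{definition}

A trajectory is an infinite sequence of states obeying this rule. The system is \emph{disturbance-free} if every $D_i$ is a single point. The safe set is $X=\{\x\mid h_j(\x)\le0,\ j=1,\ldots,n_0\}$, where the $h_j$ are polynomials.

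\begin{definition}
The maximal robust invariant set $\mathcal{R}_0$ is the set of initial states all of whose trajectories stay in $X$.
\end{definition}

The \emph{format} of the problem is the tuple $(n,m,k,r,s,n_0)$. Here $m\ge\max_im_i$, the number $r\ge1$ bounds the total degree of all the polynomials above, and $s$ bounds, for each $i$, the number of inequalities defining $X_i$ and $D_i$ together. Throughout the paper, $(K,A)$ denotes either of the pairs
\begin{align}
K&=k\,r^{n+m}\Big(\frac{e(n+m+s)}{m}\Big)^{m}, & A&=32n_0r^2(n+m+s), &&\text{if } m\ge1,\ r\ge2, \label{Kgen}\\
K&=\kappa r, & A&=9n_0(s+r), &&\text{if } \kappa:=\textstyle\sum_i|D_i|<\infty,\ \kappa r\ge2, \label{Kfin}
\end{align}
where $e$ is Euler's number. Since $m$ and $r$ are only upper bounds, \eqref{Kgen} is available for every DSPS. A disturbance-free system has $\kappa=k$. In both cases $K\ge2$.

\subsection{Variation Along Lines and Ellipses}
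\begin{definition}
\label{var}
A test curve is a pair $(\Gamma,\gamma)$, where $\Gamma\subset\R^2$ is the first coordinate axis or the unit circle and $\gamma:\R^2\to\R^n$ is affine. A chain is a finite sequence $\zeta_0,\ldots,\zeta_J\in\Gamma$ that moves monotonically along the axis, or monotonically and at most once around the circle. For $g:\R^n\to\R$ and $1\le p<\infty$, the $p$-variation of $g$ is
\[
[g]_p:=\sup\Big(\sum_{i=1}^J\big|g(\gamma(\zeta_i))-g(\gamma(\zeta_{i-1}))\big|^p\Big)^{1/p},
\]
with the supremum taken over all test curves and all chains.
\end{definition}

This is a seminorm, and it controls $g$ on every line, with no exceptional set. If $g$ is bounded and Borel, Fubini's theorem shows that each distributional partial derivative of $g$ has mass at most $\ell^{n-1}[g]_1$ in an open coordinate cube of side $\ell$. Hence $[g]_1<\infty$ implies that $g$ belongs to the space $BV_{\rm loc}(\R^n)$ of functions of locally bounded variation. Conversely, a function in $BV_{\rm loc}(\R^n)$ has finite essential variation on bounded segments of almost every line parallel to an axis \cite[Sec.~3.11]{AFP}.

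\section{Regularity and Computation of the Bellman Solution}
\label{IG}
Subsection \ref{bell} proves the main theorem, and Subsection \ref{low} shows that its condition is sharp. Subsections \ref{gr} and \ref{pol} apply it to approximation on grids and by polynomials.

\subsection{Bellman Equations}
\label{bell}
Fix $\alpha\in(0,1)$ and put $H=\max_jh_j/(1+h_j^2)$, so that $|H|\le\frac12$ and $X=\{H\le0\}$. The Bellman type equation of \cite{XZ} can be written as
\begin{equation}
\label{eq}
v=\mathcal{T}v,\qquad (\mathcal{T}v)(\x):=\max\Big\{H(\x),\ \alpha\sup_{\dd\in D_i}v(\f_i(\x,\dd))\Big\}\quad\text{for }\x\in X_i.
\end{equation}
Let $V_N=\mathcal{T}^N0$ be the value iteration started from zero. For $l\in\N$ and $c>0$, let $U_l(c)$ be the set of states $\x_0$ that have a trajectory with $\alpha^lH(\x_l)>c$. Every finite piece of a trajectory can be continued. Thus $\x_0\in U_l(c)$ if and only if, for some $j$ and some locations $i_0,\ldots,i_{l-1}$, the system
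\begin{equation}
\label{sys}
\x_{t+1}=\f_{i_t}(\x_t,\dd_t),\quad \x_t\in X_{i_t},\quad \dd_t\in D_{i_t}\quad(0\le t<l),\qquad c\big(1+h_j(\x_l)^2\big)<\alpha^lh_j(\x_l)
\end{equation}
has a solution. Note that $U_l(c)=\emptyset$ if $c\ge\alpha^l/2$.

The next proposition restates results of \cite{XZ} in the form that we need.

\begin{proposition}[Xue and Zhan]
\label{base}
Equation \eqref{eq} has a unique bounded solution $V=:V_\infty$. It satisfies $\mathcal{R}_0=\{V=0\}$ and $0\le V-V_N\le\alpha^N/2$. For $N\in\N\cup\{\infty\}$ the function $V_N$ is Borel, takes values in $[0,\frac12]$, and satisfies
\begin{equation}
\label{level}
\{V_N>c\}=\bigcup_{l<N}U_l(c)\qquad(c>0).
\end{equation}
\end{proposition}
\begin{proof}
The operator $\mathcal{T}$ is an $\alpha$-contraction in the supremum norm. It therefore has a unique bounded fixed point $V=\lim V_N$. By induction, $V_N(\x_0)$ is the supremum of $0$ and the numbers $\alpha^lH(\x_l)$, over $l<N$ and all trajectories from $\x_0$. The same then holds for $N=\infty$. This formula gives all the assertions except measurability, which follows from \eqref{level} because $U_l(c)$ is semi-algebraic by the Tarski--Seidenberg theorem.
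\end{proof}

By \eqref{level}, the oscillation of $V$ along a curve is governed by the number of connected components of the sets $U_l(c)$ on it. We bound this number with the following lemma.

\begin{lemma}
\label{components}
Let $F_1,\ldots,F_{\nu_0},P_1,\ldots,P_S$ be real polynomials in $\nu$ variables of degree at most $\rho$, where $\rho\ge2$ and $1\le\nu_0\le\nu$. Suppose that the gradients of the $F_i$ are linearly independent at each point of their common real zero set $Z$. Let $Y\subseteq Z$ be defined by one condition $P_a\le0$ or $P_a<0$ for each $a$. Then $Y$ has at most
\[
\rho^{\nu}\binom{\nu+S+1}{\nu-\nu_0}
\]
connected components.
\end{lemma}
\begin{proof}
We first show that $Z$ has at most $\rho^\nu\binom{\nu}{\nu_0}$ components. Since $Z$ is a smooth submanifold, there is a point $\bm{y}$ such that all critical points of $\|\z-\bm{y}\|^2$ on $Z$ are nondegenerate \cite[Thm.~6.6]{morse}. This function attains a minimum on each component, because $Z$ is closed. Each such minimum gives a solution $(\z,\bm\lambda)$ of
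\begin{equation}
\label{lag}
F_i(\z)=0\quad(1\le i\le\nu_0),\qquad \z-\bm{y}-\sum_i\lambda_i\nabla F_i(\z)=\bm{0}.
\end{equation}
The Jacobian of \eqref{lag} at this solution is the bordered Hessian. It is nonsingular, since the gradients are independent and the critical point is nondegenerate. Hence the solution is isolated in $\mathbb{C}^{\nu+\nu_0}$.

We use the two-homogeneous B\'ezout theorem \cite{MS}. It concerns a square system in two groups of $\nu$ and $\nu_0$ variables, whose $i$th equation has degrees at most $\delta_i$ and $\delta_i'$ in the two groups. It bounds the number of isolated solutions by the coefficient of $a^\nu b^{\nu_0}$ in $\prod_i(\delta_ia+\delta'_ib)$. For \eqref{lag} the product is $(\rho a)^{\nu_0}((\rho-1)a+b)^{\nu}$, and the coefficient is $\binom{\nu}{\nu_0}\rho^{\nu_0}(\rho-1)^{\nu-\nu_0}$. This proves the bound for $Z$.

Now take finitely many points in distinct components of $Y$. Replace each strict condition $P_a<0$ by $P_a+\eta\le0$, and rename $P_a+\eta$ as $P_a$. Add the condition $P_0:=\|\z\|^2-R\le0$. For small $\eta>0$ and large $R$, this defines a compact semi-algebraic set $Y_0\subseteq Y$ containing the chosen points. Its finitely many components have pairwise disjoint open neighborhoods. By compactness, these neighborhoods cover
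\[
Y_\theta:=\{\z\in Z\mid P_a(\z)\le\theta_a,\ 0\le a\le S\}
\]
whenever all $\theta_a>0$ are small enough. The chosen points then lie in distinct components of $Y_\theta$.

By Sard's theorem we can choose such a $\theta$ so that, for every nonempty $I\subseteq\{0,\ldots,S\}$, the vector $(\theta_a)_{a\in I}$ is a regular value of $(P_a)_{a\in I}$ on $Z$. By the first part, for every $I$ the set $Z_I=\{\z\in Z\mid P_a(\z)=\theta_a,\ a\in I\}$ is a manifold with at most $\rho^\nu\binom{\nu}{\nu_0+|I|}$ components. It is empty if $\nu_0+|I|>\nu$.

In a component $C$ of $Y_\theta$, choose a point whose set $I$ of active constraints is maximal under inclusion. At every point of $C\cap Z_I$ the active set is exactly $I$. So $C\cap Z_I$ is both open and closed in $Z_I$, and $C$ contains a component of $Z_I$. The number of chosen points is therefore at most
\[
\rho^\nu\sum_j\binom{S+1}{j}\binom{\nu}{\nu-\nu_0-j}=\rho^{\nu}\binom{\nu+S+1}{\nu-\nu_0}.\qedhere
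\]
\end{proof}

Let $b_l$ be the supremum, over all $c>0$ and all test curves, of the number of connected components of $\Gamma\cap\gamma^{-1}(U_l(c))$.

\begin{lemma}
\label{count}
For either pair \eqref{Kgen} or \eqref{Kfin} and all $l\in\N$, we have $b_l\le AK^l$. If $r\ge2$, we also have
\begin{equation}
\label{free}
b_l\le32n_0\,(k2^{m+s})^l\,r^{(l+1)(lm+2)}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $c<\alpha^l/2$. The last condition in \eqref{sys} is then equivalent to $c_-<h_j(\x_l)<c_+$, where $c_\pm$ are the roots of $cy^2-\alpha^ly+c$. In this form, \eqref{sys} has at most $sl+2$ inequalities, each of degree at most $r$.

\emph{The pair \eqref{Kgen}.} Pad the disturbances with unconstrained coordinates so that all have dimension $m$. Fix one of the $n_0k^l$ choices of $j$ and of the locations. Substitute $\x_0=\gamma(\zeta)$ in \eqref{sys} and add the equation of $\Gamma$. The unknowns are $\zeta,\x_1,\ldots,\x_l,\dd_0,\ldots,\dd_{l-1}$, so there are $\nu=2+l(n+m)$ variables and $\nu_0=1+ln$ equations. The equation of $\Gamma$ has nonzero gradient on $\Gamma$, and each further equation expresses a new coordinate through earlier ones. Hence the gradients are independent.

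Put $\sigma=n+m+s$. By Lemma \ref{components}, the solution set has at most $r^{2+l(n+m)}\binom{l\sigma+5}{lm+1}$ components. With $t=m/\sigma\le1$,
\[
\binom{l\sigma+5}{lm+1}\le(1+t)^{l\sigma+5}\,t^{-(lm+1)}\le32\,\sigma\Big(\frac{e\sigma}{m}\Big)^{lm}.
\]
Projection to $\Gamma$ does not increase the number of components, and this number is subadditive under unions. Hence $b_l\le AK^l$.

\emph{The bound \eqref{free}.} Argue in the same way, but eliminate the states by substitution. Then $\x_t$ is a polynomial of degree at most $r^t$ in $\zeta$ and the disturbances. Lemma \ref{components} applies with $\nu=2+lm$, $\nu_0=1$ and $\rho=r^{l+1}$, and its binomial coefficient is at most $2^{l(m+s)+5}$.

\emph{The pair \eqref{Kfin}.} Fix $j$. There are $\kappa^t$ compositions $F$ of $t$ maps of the form $\f_i(\cdot,\dd)$ with $\dd\in D_i$, and each has degree at most $r^t$. Whether \eqref{sys} is solvable from $\gamma(\zeta)$ for some locations depends only on the signs at $\zeta$ of the following polynomials:
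\begin{itemize}
\item $P\circ F\circ\gamma$, where $F$ has length $t<l$ and $P$ occurs in the definition of some $X_i$. For each $t$ there are at most $s\kappa^{t+1}$ of these, of degree at most $r^{t+1}$.
\item $h_j\circ F\circ\gamma-c_\pm$, where $F$ has length $l$. There are $2\kappa^l$ of these, of degree at most $r^{l+1}$.
\end{itemize}
A polynomial of degree $\rho$ either vanishes on $\Gamma$ or has at most $2\rho$ zeros there. So the polynomials that do not vanish on $\Gamma$ have, in total, at most
\[
2s\sum_{t=1}^l(\kappa r)^t+4r(\kappa r)^l\le4(s+r)(\kappa r)^l
\]
zeros. These zeros divide $\Gamma$ into at most $9(s+r)(\kappa r)^l$ points and open connected pieces, on each of which all signs are constant. Summing over $j$ gives $b_l\le AK^l$.
\end{proof}

The next lemma turns these counts into bounds on variation.

\begin{lemma}
\label{layer}
Let $p\ge1$, $N\in\N\cup\{\infty\}$, $N'\in\N$ and $g=\min\{V_N,\alpha^{N'}/2\}$. Then
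\[
[g]_p^p\le[g^p]_1\le2^{1-p}\sum_{l<N}b_l\,\alpha^{p\max\{l,N'\}}.
\]
\end{lemma}
\begin{proof}
For $a,b\ge0$ we have
\[
|a-b|^p\le|a^p-b^p|=\int_0^\infty pc^{p-1}\,|1_{a>c}-1_{b>c}|\,dc.
\]
This gives the first inequality. By \eqref{level}, the set $\{g>c\}$ is the union of the $U_l(c)$ with $l<N$ and $c<\alpha^{\max\{l,N'\}}/2$. Along a chain, the indicator of $U_l(c)$ changes its value at most $2b_l$ times. Summing the integral formula along the chain, we obtain
\[
[g^p]_1\le\sum_{l<N}2b_l\int_0^{\alpha^{\max\{l,N'\}}/2}pc^{p-1}\,dc,
\]
which is the second inequality.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{main}
Consider any DSPS and any $\alpha\in(0,1)$, with $(K,A)$ as in \eqref{Kgen} or \eqref{Kfin}. Let $p\ge1$ satisfy $\alpha^pK<1$, and put $\Theta_p=A/(1-\alpha^pK)$. Then the unique bounded solution $V$ to \eqref{eq}, whose zero level set is $\mathcal{R}_0$, satisfies
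\begin{equation}
\label{reg}
[V]_p^p\le[V^p]_1\le\Theta_p,
\end{equation}
and the value iteration started from zero satisfies
\begin{equation}
\label{conv}
[V-V_N]_p^p\le4\Theta_p\,(\alpha^pK)^N\qquad(N\in\N).
\end{equation}
In particular, if $\alpha<1/K$, then $V\in BV_{\rm loc}(\R^n)$ and $V_N\to V$ in the $BV$ norm on every cube.
\end{theorem}
\begin{proof}
Lemma \ref{layer} with $N=\infty$ and $N'=0$, together with Lemma \ref{count}, gives \eqref{reg}.

For \eqref{conv}, put $a=\alpha^N/2$. By \eqref{level}, the sets $\{V>c\}$ and $\{V_N>c\}$ agree for $c\ge a$. So $V=V_N$ wherever $V>a$, while $V_N\le V\le a$ elsewhere. Consequently
\[
V-V_N=\min\{V,a\}-\min\{V_N,a\}.
\]
Let $g$ be either of the two minima. By Lemmas \ref{count} and \ref{layer}, and since $K\ge2$,
\[
[g]_p^p\le2^{1-p}A\Big(\alpha^{pN}\sum_{l<N}K^l+\sum_{l\ge N}(\alpha^pK)^l\Big)\le2^{2-p}\,\Theta_p(\alpha^pK)^N.
\]
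The triangle inequality yields \eqref{conv}. The last assertion follows from the case $p=1$ and the uniform convergence in Proposition \ref{base}.
\end{proof}

\begin{remark}
Put $p_*=\log K/\log(1/\alpha)$. The theorem applies to every $p\ge1$ with $p>p_*$, so it gives regularity for every discount. The value iteration in \cite{XZ} is run with $\alpha=0.01$ on three quadratic systems. For these we may take $K=2$, $80e$ and $5120e$. The theorem then applies with $p=1$, $1.2$ and $2.1$, respectively.
\end{remark}

\subsection{Sharpness of the Discount Threshold}
\label{low}
In this subsection we construct systems whose solutions oscillate as fast as Lemma \ref{count} permits. Both constructions use the following criterion.

\begin{lemma}
\label{cantor}
Let $M\ge2$, and let $J_1,\ldots,J_M\subset[0,1]$ be disjoint compact intervals, listed from left to right, with homeomorphisms $\psi_a:[0,1]\to J_a$. Let $G$ be a nondegenerate interval lying strictly between $J_1$ and $J_2$. For a word $\omega=a_1\ldots a_l$ of length $|\omega|=l\ge0$, put $\psi_\omega=\psi_{a_1}\circ\cdots\circ\psi_{a_l}$ and $J_\omega=\psi_\omega([0,1])$. Suppose that $g:[0,1]\to\R$ and $c>0$ satisfy
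\begin{equation}
\label{osc}
g\le\alpha^{|\omega|}\ \text{ on }J_\omega,\qquad g\ge c\,\alpha^{|\omega|}\ \text{ on }\psi_\omega(G)
\end{equation}
for all $\omega$. If $\alpha^pM\ge1$, then every function equal to $g$ almost everywhere has infinite $p$-variation on $[0,1]$.
\end{lemma}
\begin{proof}
Fix $N$, and choose $N'>N$ with $\alpha^{N'}\le c\alpha^N/2$. Pick a \emph{high} point $y_\omega\in\psi_\omega(G)$ for each word with $|\omega|\le N$, and a \emph{low} point in $J_\omega$ for each word with $|\omega|=N'$. All these intervals are nondegenerate, so the points can be chosen outside any given null set.

The interval $J_\omega$ contains low points on both sides of $y_\omega$, namely those in $J_{\omega1}$ and $J_{\omega2}$. Let $\omega'\ne\omega$ with $|\omega'|\le|\omega|\le N$. Then $y_{\omega'}\notin J_\omega$. Indeed, if $\omega'$ is a prefix of $\omega$, this holds because $G$ misses every $J_a$, and otherwise $J_\omega\cap J_{\omega'}=\emptyset$. Thus any two high points are separated by a low point.

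List all the chosen points in increasing order. Each $y_\omega$ is followed directly by a low point, and the values of $g$ at the two points differ by at least $c\alpha^{|\omega|}/2$. The $p$th powers of these differences sum to at least $(c/2)^p\sum_{l\le N}(\alpha^pM)^l$, which tends to infinity with $N$.
\end{proof}

\begin{theorem}
\label{sharp}
In each of the following cases there is a DSPS of degree at most $r$, with $n_0=1$, whose set $\mathcal{R}_0$ has nonempty interior:
\begin{enumerate}
\item $n,k,r\ge1$ and $M:=kr\ge2$. The system is disturbance-free, with $k$ locations and $s=2$.
\item $n\ge2$, $m\ge1$, $r\ge2$ and $M:=r^{n+m}$. The system has compact disturbance sets in $\R^m$, nine locations and $s=2m+3$.
\end{enumerate}
The system has the following property for all $\alpha\in(0,1)$ and $p\ge1$ with $\alpha^pM\ge1$. On every line parallel to the first axis, $V$ has infinite $p$-variation on a unit segment, even after modification on a null subset of the segment. In particular, $V\notin BV_{\rm loc}(\R^n)$ if $\alpha\ge1/M$.
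\end{theorem}
\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $r$, and put $P(y)=1-2T(2-4y)$. Then $P\le-1$ on $(-\infty,\frac14]$, and $|P(y)|\to\infty$ as $|y|\to\infty$. The interval $[\frac14,\frac34]$ splits into $r$ consecutive pieces, each mapped monotonically onto $[-1,3]$, and $P$ increases on the first piece.

Suppose that $\Xi$ is a finite set, that $\eta>0$, and that the intervals $(\xi,\xi+\eta)$, $\xi\in\Xi$, are disjoint subsets of $[0,1]$. The maps $P_\xi(y)=P((y-\xi)/\eta)$ then have $r|\Xi|$ inverse branches $\psi_a:[0,1]\to J_a$ with disjoint images. For $\xi=\min\Xi$, let $G$ be the part of the first monotone piece on which $P_\xi\in[2,3]$. If $r|\Xi|\ge2$, these data are as in Lemma \ref{cantor}. In each case it remains to realize \eqref{osc}.

\emph{Case 1.} It suffices to treat $n=1$, since further coordinates can be held constant. Take $\Xi=\{0,\frac1k,\ldots,\frac{k-1}k\}$ and $\eta=\frac1k$. The locations are the intervals $[\xi,\xi+\eta)$, with the first extended to $-\infty$ and the last to $+\infty$. The corresponding maps are the $P_\xi$, and $h_1(y)=y-1$. The half-line $(-\infty,0]$ is invariant, so it lies in $\mathcal{R}_0$.

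Let $|\omega|=l$. A trajectory from $J_\omega$ stays in $[0,1]$ up to time $l$, so $V\le\alpha^l$ on $J_\omega$. A trajectory from $\psi_\omega(G)$ is in $[2,3]$ at time $l+1$, so $V\ge\frac25\alpha^{l+1}$ on $\psi_\omega(G)$. This is \eqref{osc}.

\emph{Case 2.} We use $n-1$ coordinates as a shift register. It checks, with a delay, an equation of degree $r^n$ on the first disturbance input. At every location the disturbance set is
\[
D=\{\dd\in\R^m\mid d_1^2\le1,\ T(d_2)=\cdots=T(d_m)=0\},
\]
which is defined by $2m-1$ inequalities. Call $\dd\in D$ \emph{valid} if $T^{\circ n}(d_1)=0$. Since $T^{\circ n}$ is the Chebyshev polynomial of degree $r^n$, there are $r^{n+m-1}$ valid disturbances. Choose an affine function $\xi(\dd)$ that maps them injectively onto a set $\Xi\subset[0,\frac12]$. Then $r|\Xi|=M$. Choose $\eta\in(0,\frac12)$ so small that the intervals $[\xi,\xi+\eta]$ are disjoint and
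\begin{equation}
\label{wrong}
|P_{\xi'}(y)|>3\qquad\text{for distinct }\xi,\xi'\in\Xi\text{ and }y\in[\xi,\xi+\eta].
\end{equation}
Put $L=4+\max\{|P_{\xi(\dd)}(y)|:y\in[0,1],\ \dd\in D\}$. Choose $\z^0\in\R^{n-1}$ with $T^{\circ(n-j)}(z^0_j)=0$ for each $j$.

The state is $(y,\z)\in\R\times\R^{n-1}$, and $h_1=y-L-n$. At the location $\{y\le-L\}$ the state moves to $(y+L+1,\z^0)$. At all other locations, $\z$ moves to $(T(d_1),T(z_1),\ldots,T(z_{n-2}))$ and $y$ moves to
\[
\begin{cases}
P_{\xi(\dd)}(y)&\text{if }T(z_{n-1})=0\text{ and }0\le y\le1,\\
L&\text{if }T(z_{n-1})=0\text{ and }2\le y\le3,\\
y+1&\text{if }T(z_{n-1})=0\text{ and }y\ge L,\\
-1&\text{otherwise.}
\end{cases}
\]
The last line comprises five locations. Three of them have $T(z_{n-1})=0$ and $y$ in $(-L,0)$, $(1,2)$ or $(3,L)$. The other two have $y>-L$ and $\pm T(z_{n-1})<0$. So there are nine locations, each defined by at most four inequalities. The strip $-L<y<0$ is invariant and lies in $\mathcal{R}_0$.

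Start from $(y,\z^0)$ with $y\in[0,1]$. The test $T(z_{n-1})=0$ holds at times $0,\ldots,n-2$. It holds at time $t+n-1$ if and only if the disturbance at time $t$ is valid. A step from $y\in[0,1]$ always ends in $|y|<L$. Hence a trajectory can leave $X$ only in the following way:
\begin{itemize}
\item $y\in[0,1]$ at all times before some $\tau$, and $y\in[2,3]$ at time $\tau$;
\item $y=L,\ldots,L+n$ at times $\tau+1,\ldots,\tau+n+1$;
\item the test holds at all these times.
\end{itemize}
Such a trajectory first leaves $X$ at time $\tau+n+2$, with $H=\frac12$, and all its disturbances before time $\tau$ are valid.

Let $y\in J_\omega$ with $|\omega|=l$. By \eqref{wrong}, at each of the first $l$ steps, every valid disturbance other than the one prescribed by $\omega$ gives $3<|y|<L$, after which the trajectory is safe. So $\tau>l$ for every trajectory that leaves $X$, and $V(y,\z^0)\le\alpha^l$. If $y\in\psi_\omega(G)$, a sequence of valid disturbances achieves $\tau=l+1$, so $V(y,\z^0)\ge\frac12\alpha^{l+n+3}$. This is \eqref{osc} for $V(\cdot,\z^0)$. Finally, \eqref{eq} gives $V(y-L-1,\z)=\alpha V(y,\z^0)$ for all $y\in[0,1]$ and all $\z$. This transfers the conclusion to every line parallel to the first axis.
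\end{proof}

\begin{remark}
By Theorems \ref{main} and \ref{sharp}, when $kr\ge2$, all disturbance-free systems with $k$ locations and degree at most $r$ have $[V]_p<\infty$ if and only if $\alpha^pkr<1$. For the format in Case 2, the optimal constant lies between $r^{n+m}$ and $9(e(n+3m+3)/m)^m\,r^{n+m}$. The ratio of these bounds is independent of $r$, and it is polynomial in $n$ for fixed $m$.
\end{remark}

\subsection{Grid Implementation}
\label{gr}
Theorem \ref{main} holds on every line, so it controls the error of sampling $V$ on any uniform grid. Let $Q$ be a half-open coordinate cube, divided into $M^n$ congruent half-open cells, and let $\mu$ be the uniform probability measure on $Q$. For $\x\in Q$, the \emph{node} $\x^\flat$ is the lowest corner of the cell containing $\x$.

\begin{lemma}
\label{sample}
Every bounded Borel function $g$ satisfies $\int|g(\x)-g(\x^\flat)|\,d\mu\le n[g]_1/M$.
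\end{lemma}
\begin{proof}
Let $\x^{(i)}$ have its first $i$ coordinates from $\x^\flat$ and the others from $\x$. Fix all coordinates of $\x$ except $x_i$. Then $\x^{(i-1)}$ and $\x^{(i)}$ lie on a fixed line, in the same one of $M$ consecutive segments. The oscillations of $g$ on these segments sum to at most $[g]_1$. So the average over $x_i$ of $|g(\x^{(i-1)})-g(\x^{(i)})|$ is at most $[g]_1/M$. Integrate over the other coordinates and sum over $i$.
\end{proof}

Alg.~\ref{alg1} evaluates $V$ at the nodes without rounding the intermediate states.

\begin{algorithm}
\caption{Grid Approximation of $V$ and $\mathcal{R}_0$}
\label{alg1}
\begin{enumerate}
\item Choose $\alpha\in(0,1)$, a cube $Q$, an integer $M\ge1$, and $\epsilon\in(0,\frac12)$ with $1/\epsilon\in\N$.
\item For each node and each $c\in\{\epsilon,2\epsilon,\ldots\}$ with $c<\frac12$, decide whether $V>c$ at the node. To do so, test the solvability of \eqref{sys} for all $l$ with $\alpha^l>2c$, all $j$ and all sequences of locations.
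\item On each cell, let $W$ equal $\epsilon$ times the number of these levels $c$ that $V$ exceeds at its node.
\item Return $W$ and $\widehat{\mathcal{R}}=\{\x\in Q\mid W(\x)=0\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{grid}
Under the hypotheses of Theorem \ref{main}, with $p_*=\log K/\log(1/\alpha)$, the output of Alg.~\ref{alg1} satisfies
\begin{align}
\|W-V\|_{L^p(\mu)}&\le\epsilon+(n\Theta_p/M)^{1/p},\label{g1}\\
\mu(\widehat{\mathcal{R}}\,\triangle\,\mathcal{R}_0)&\le\mu\{0<V\le\epsilon\}+\frac{4nA}{M\epsilon^{p_*}}.\label{g2}
\end{align}
In particular, $\mu(\widehat{\mathcal{R}}\,\triangle\,\mathcal{R}_0)\to0$ if $\epsilon\to0$ and $M\epsilon^{p_*}\to\infty$.

Suppose in addition that the format, $p$ and a rational $\alpha$ are fixed, and that the coefficients and the corners of $Q$ are rational. Then an approximation with $\|W-V\|_{L^p(\mu)}\le2\epsilon$ can be computed in time polynomial in $1/\epsilon$ and the bit length of the data.
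\end{theorem}
\begin{proof}
By construction, $|W(\x)-V(\x^\flat)|\le\epsilon$ and $\widehat{\mathcal{R}}=\{\x\in Q\mid V(\x^\flat)\le\epsilon\}$. Since $|V(\x)-V(\x^\flat)|^p\le|V(\x)^p-V(\x^\flat)^p|$, Lemma \ref{sample} for $g=V^p$ and \eqref{reg} give \eqref{g1}.

Let $l_0$ be the largest $l$ with $\alpha^l>2\epsilon$. By \eqref{level} and Lemma \ref{count},
\[
[1_{\{V>\epsilon\}}]_1\le2\sum_{l\le l_0}AK^l\le4AK^{l_0}\le4A\epsilon^{-p_*}.
\]
Lemma \ref{sample} for this indicator gives \eqref{g2}, because $\{V\le\epsilon\}\,\triangle\,\mathcal{R}_0=\{0<V\le\epsilon\}$. The latter sets decrease to the empty set as $\epsilon\to0$, so their measure tends to zero.

For the running time, take $M$ of order $\epsilon^{-p}$ with $M\ge n\Theta_p\epsilon^{-p}$. Since $l_0=O(\log(1/\epsilon))$, the number of systems \eqref{sys} to be tested is polynomial in $1/\epsilon$. In each system, replace $P\le0$ by $P+w^2=0$ and $P<0$ by $w^2P+1=0$, with a new variable $w$ each time. Then add the squares of all the equations. This gives one equation of degree at most $4r+4$ in $O(l_0+1)$ variables, with rational coefficients of polynomial bit length. Real solvability of one equation of degree at most $\rho\ge2$ in $\nu$ variables, with integer coefficients of bit length $\tau\ge2$, can be decided in $\tau^{O(1)}\rho^{O(\nu)}$ bit operations \cite[Thm.~1.1]{renegar}. After clearing denominators, each test therefore takes polynomial time.
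\end{proof}

\begin{remark}
The first term in \eqref{g2} measures the unsafe states whose violations are all late or carry a small value of $H$. We claim no rate for it. Also, the exponent in the running time grows with the format, so the algorithm is not meant for large systems.
\end{remark}

\subsection{Polynomial Approximation}
\label{pol}
A grid has exponentially many cells in $n$. The control of $V$ on ellipses gives a representation whose size is polynomial in $n$ when the accuracy and the other parameters are fixed. In this subsection $B\subset\R^n$ is any Euclidean ball, and $\mu_B$ is its uniform probability measure.

\begin{lemma}
\label{jackson}
For every bounded Borel function $g$ and every integer $q\ge1$, there is a polynomial $u$ of degree at most $q$ with
\[
\int(g-u)^2\,d\mu_B\le\frac{[g]_2^2}{2\sqrt q}.
\]
\end{lemma}
\begin{proof}
The seminorm is invariant under invertible affine changes of variables, so let $B$ be the unit ball. The first $n$ coordinates of a uniform point of the sphere $S^{n+1}\subset\R^{n+2}$ have law $\mu_B$. Define $F(\bm\xi)=g(\xi_1,\ldots,\xi_n)$ on this sphere. Write $F=\sum_jF_j$ in $L^2$ of the uniform probability measure, where $F_j$ is a spherical harmonic of degree $j$.

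Let $(\bm\xi,\bm\xi')$ be a uniformly random orthonormal pair, and put $\bm\xi_t=\bm\xi\cos t+\bm\xi'\sin t$. Take $J=\lceil4\sqrt q\,\rceil$ and $t=2\pi/J$. The pairs $(\bm\xi_{(i-1)t},\bm\xi_{it})$, $1\le i\le J$, have the same law. Their projections to $\R^n$ are the consecutive points of a chain on a test curve. Hence
\begin{equation}
\label{noise}
\frac{[g]_2^2}{J}\ge\mathbb{E}\,|F(\bm\xi_0)-F(\bm\xi_t)|^2=2\sum_j(1-\lambda_j)\|F_j\|^2.
\end{equation}
Here $\lambda_j$ is the eigenvalue, on harmonics of degree $j$, of averaging over the points at angle $t$. It is the normalized Gegenbauer polynomial evaluated at $\cos t$. Laplace's integral formula gives $\lambda_j=\mathbb{E}(\cos t+\mathrm{i}Z\sin t)^j$, where $Z$ is one coordinate of a uniform point of $S^n$. For these facts see \cite[Ch.~2]{DX} and \cite[Ch.~2]{AH}.

Put $Y=1-Z^2\in[0,1]$, so that $\mathbb{E}Y=n/(n+1)\ge\frac12$. For $j>q$ the function $y\mapsto(1-y\sin^2t)^{j/2}$ is convex on $[0,1]$. Since $t\le\pi/2$, it follows that
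\[
|\lambda_j|\le\mathbb{E}(1-Y\sin^2t)^{j/2}\le1-(1-\cos^jt)\,\mathbb{E}Y.
\]
As $J\le5\sqrt q$, we have $\cos^jt\le e^{-qt^2/2}\le e^{-2\pi^2/25}<\frac12$. Thus $\lambda_j\le\frac34$ for $j>q$, and \eqref{noise} gives $\sum_{j>q}\|F_j\|^2\le[g]_2^2/(2\sqrt q)$.

Finally, average the polynomial $\sum_{j\le q}F_j$ over the orthogonal transformations of the last two coordinates. These leave $F$ unchanged, so the error does not increase. The average is a polynomial in $\x=(\xi_1,\ldots,\xi_n)$ and $\xi_{n+1}^2+\xi_{n+2}^2=1-\|\x\|^2$. It has degree at most $q$ in $\x$.
\end{proof}

\begin{theorem}
\label{poly}
For every DSPS, every $\alpha\in(0,1)$, every ball $B$ and every $\epsilon\in(0,\frac12)$, there are polynomials $u$ and $\tilde u$ of degree at most $\exp(C\log^2(1/\epsilon))$ such that
\[
\|V-u\|_{L^2(\mu_B)}\le\epsilon,\qquad \mu_B(\{\tilde u\le0\}\,\triangle\,\mathcal{R}_0)\le\epsilon+\mu_B\{0<V\le\epsilon\}.
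\]
The constant $C$ depends only on $(m,k,r,s,n_0,\alpha)$, and not on $n$, $B$ or the coefficients. If all $D_i$ are finite, the degree can be bounded by $\epsilon^{-C}$, with $C$ depending only on $(\kappa,r,s,n_0,\alpha)$.
\end{theorem}
\begin{proof}
We may assume $r\ge2$. Let $N$ be the least integer with $\alpha^N\le\epsilon$, and put $\beta=1+\sum_{l<N}b_l$ and $q=\lceil16\beta^2\epsilon^{-4}\rceil$. Then $|V-V_N|\le\epsilon/2$, and Lemma \ref{layer} gives $[V_N]_2^2\le\beta/2$. By Lemma \ref{jackson}, some $u$ of degree at most $q$ satisfies $\|V_N-u\|_{L^2(\mu_B)}\le\epsilon/4$. This proves the first estimate.

By \eqref{level}, the function $g=1_{\{V>\epsilon\}}$ has $[g]_2^2\le2\beta$. So some $u'$ of degree at most $q$ satisfies $\int(g-u')^2d\mu_B\le\epsilon^2/4$. Put $\tilde u=u'-\frac12$. On $\{\tilde u\le0\}\,\triangle\,\{V\le\epsilon\}$ we have $|g-u'|\ge\frac12$, so this set has measure at most $\epsilon^2$. This proves the second estimate.

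Finally, $N=O(\log(1/\epsilon))$. By \eqref{free}, $\log\beta=O(N^2)$. If the $D_i$ are finite, Lemma \ref{count} with \eqref{Kfin} gives $\log\beta=O(N)$. The implied constants depend only on the stated parameters.
\end{proof}

\section{Examples}
\label{ex}
The three examples of this section are solved exactly. The first shows why Alg.~\ref{alg1} does not interpolate between steps. The second tests the exponents in Theorem \ref{grid}. The third marks a limit of Theorem \ref{main}. In the first two, $n=1$, $h_1=x-1$ and $h_2=-x-1$, so that $X=[-1,1]$.

\begin{example}
\label{ex1}
Let $f_1=\frac13$ on $X_1=\{x\le\frac13\}$ and $f_2=2$ on $X_2=\{x>\frac13\}$. Then $\mathcal{R}_0=[-1,\frac13]$. Run the value iteration of \cite[Alg.~1]{XZ} on the grid $2^{-N}\mathbb{Z}\cap[-2,2]$, where $N\ge1$, with piecewise linear interpolation. Its limit $v$ is nonnegative, $v(2)=\frac12$, and $v=\alpha/2$ at the nodes in $(\frac13,1]$. The interpolation at $\frac13$ gives weight at least $\frac13$ to the right-hand neighbor. Hence $v\ge\alpha^2/6$ on all of $X$, for every $N$. The error does not tend to zero, and the computed zero level set in $X$ is empty.
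\end{example}

\begin{example}
\label{ex2}
Let $a\ge2$ be an integer. Put $f(x)=x/2$ for $x<0$, $f(0)=2$, and $f(x)=ax-\min\{\lfloor ax\rfloor,a-1\}$ for $x>0$. This is a disturbance-free DSPS with $r=1$ and $K=k=a+2$. A point of $[0,1)$ is unsafe exactly when it has the form $j/a^N$ with $j,N\in\N$. Such a point reaches $2$ within $N+1$ steps, so $V(j/a^N)\ge\alpha^{N+1}/2$. Thus $\mathcal{R}_0$ is not closed, and $V$ is discontinuous on a dense subset of $[0,1)$. Nevertheless $[V]_1<\infty$ for $\alpha<1/(a+2)$.

Take $Q=[0,1)$ and $M=a^N$. Since $V=0$ almost everywhere on $Q$,
\[
\int|V(x^\flat)-V(x)|\,d\mu\ge\frac\alpha2\,M^{-\log(1/\alpha)/\log a}.
\]
When $\alpha a>1$, the proof of \eqref{g1} bounds this error by $O(M^{-\theta})$ for every $\theta<\log(1/\alpha)/\log(a+2)$. The ratio of the two exponents tends to one as $a\to\infty$. Moreover, $\widehat{\mathcal{R}}$ is empty if $\epsilon<\alpha^{N+1}/2$, although $\mu(\mathcal{R}_0)=1$. So the tolerance must be tied to the mesh, as it is in Theorem \ref{grid}, even when the nodal values are exact.
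\end{example}

\begin{example}
\label{ex3}
Add a control $w\in\{0,1\}$ that responds to the disturbance $d\in[0,1]$. Let $\chi(y)=4y(1-y)$, $\x=(x_1,x_2)$ and $h_1=x_1-2$. Put $\f=(3,0)$ if $x_2=\chi(x_1)$, and $\f=(1-w)(x_1,d)+w(d,x_2)$ otherwise. By contraction, the equation
\[
v(\x)=\max\Big\{H(\x),\ \alpha\sup_d\min_wv(\f(\x,d,w))\Big\}
\]
has a unique bounded solution, and $0\le v\le\frac12$.

Let $G_i$ be the graph of $\chi^{\circ i}$ over $[0,1]$, for $i\ge1$. Then $v=\alpha/2$ on $G_1$. From $\x\in G_i\setminus G_1$, the choice $d=\chi^{\circ\lfloor i/2\rfloor}(x_1)$ puts the two successors in $G_{\lfloor i/2\rfloor}$ and $G_{\lceil i/2\rceil}$. By induction, $v\ge\alpha^{l+1}/2$ on $G_i$ for $i\le2^l$. If a point of $[0,1]^2$ lies on no $G_i$, then for each $d$ one of its successors is again such a point. The supremum of $v$ over these points is therefore at most $\alpha$ times itself, and so it is zero.

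On the segment $[0,1]\times\{\frac12\}$, the function $v$ thus vanishes outside a countable set, and it is at least $\alpha^{l+1}/2$ at the $2^{2^l}$ points of $G_{2^l}$. Hence $[v]_p=\infty$ for every $\alpha\in(0,1)$ and every $p\ge1$. The bound on every line in Theorem \ref{main} does not extend to competing inputs.
\end{example}

\section{Conclusion and Future Work}
\label{con}
We showed that the bounded solution to the discounted Bellman type equation of a switched polynomial system has bounded $p$-variation whenever $p\ge1$ and $\alpha^pK<1$, with $K$ independent of the coefficients. The constant is optimal for disturbance-free systems with $kr\ge2$, and its dependence on the degree is optimal for the formats with disturbances in Theorem \ref{sharp}. This regularity gives error bounds for approximation on grids and by polynomials, although the solution may be discontinuous.

Two questions remain. One is the exact optimal constant in the presence of continuous disturbances. The other is whether the estimates can be combined with the semi-definite program of \cite{XZ}, under additional hypotheses, to give certified inner approximations of $\mathcal{R}_0$ with an error bound.

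\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{AH} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{benor} M. Ben-Or. Lower bounds for algebraic computation trees. In \emph{Proc. STOC}, pages 80--86, 1983.
\bibitem{bertsekas} D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. \emph{IEEE Trans. Automat. Control}, 17(5):604--613, 1972.
\bibitem{blanchini} F. Blanchini and S. Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.
\bibitem{DX} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{DH} J. H. Davenport and J. Heintz. Real quantifier elimination is doubly exponential. \emph{J. Symbolic Comput.}, 5:29--35, 1988.
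\bibitem{ED} J. Draisma, E. Horobe\c{t}, G. Ottaviani, B. Sturmfels, and R. R. Thomas. The Euclidean distance degree of an algebraic variety. \emph{Found. Comput. Math.}, 16:99--149, 2016.
\bibitem{fisac} J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin. Bridging Hamilton--Jacobi safety analysis and reinforcement learning. In \emph{Proc. ICRA}, pages 8550--8556, 2019.
\bibitem{HP} H. Harder and S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.
\bibitem{kane} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709, 2009.
\bibitem{KOS} A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{Proc. FOCS}, pages 541--550, 2008.
\bibitem{korda} M. Korda. Computing controlled invariant sets from data using convex optimization. \emph{SIAM J. Control Optim.}, 58(5):2871--2899, 2020.
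\bibitem{li} J. Li, D. Lee, J. Lee, K. S. Dong, S. Sojoudi, and C. Tomlin. Certifiable reachability learning using a new Lipschitz continuous value function. arXiv:2408.07866, 2024.
\bibitem{morse} J. Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{milnor64} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15:275--280, 1964.
\bibitem{MS} A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Appl. Math. Comput.}, 24:101--113, 1987.
\bibitem{renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.}, 13:255--299, 1992.
\bibitem{TK} S. Theiler and Y. Kantaros. Pick two: Soundness, depth, and contraction in learned Hamilton--Jacobi safety values. arXiv:2612.35355, 2026.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
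\bibitem{XZ} B. Xue and N. Zhan. Robust invariant sets computation for switched discrete-time polynomial systems. arXiv:1811.11454, 2018.
\bibitem{XZ22} B. Xue and N. Zhan. Robust invariant sets computation for discrete-time perturbed nonlinear systems. \emph{IEEE Trans. Automat. Control}, 67(2):1053--1060, 2022.
\bibitem{YH} M. Yamaguti and M. Hata. Weierstrass's function and chaos. \emph{Hokkaido Math. J.}, 12(3), 1983.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\end{thebibliography}
\end{document}
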